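\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[height=25cm,width=16.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The longest cell of a random transport partition --- the case $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $n$ independent uniform points in the unit square and assign to each a cell of area $1/n$ so that the mean Euclidean distance to the assigned point is minimal. This is the goodness-of-fit partition of Hartmann and Schuhmacher under the null hypothesis. The mean distance is known to be of order $n^{-1/2}(\log n)^{1/2}$, and there are other assignments in which every distance is $O(n^{-1/2}(\log n)^{3/4})$.

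We prove that with high probability the longest cell of the optimal partition has diameter
\[ n^{-1/2}\exp\bigl((\log n)^{1/2+o(1)}\bigr). \]
So it exceeds the mean distance by more than any power of $\log n$, but by less than any power of $n$. For every $\alpha<1$ at least $n^\alpha$ cells are this long. The proof rests on a homogenization estimate that resolves a single length scale up to powers of $\log\log n$, and on a comparison principle for the Kantorovich potential that follows from it.
\vspace*{3mm}

\noindent\textbf{MSC 2020} \, Primary 60D05; Secondary 49Q22, 35B27.
\vspace*{1.5mm}

\noindent\textbf{Key words and phrases:} Apollonius diagram; goodness-of-fit partition; optimal matching; stochastic homogenization.
\end{abstract}

\section{Introduction}

Optimal transport between a density and a sample from it is one of the classical random optimization problems. Most of what is known concerns the total cost. In applications one often looks at the plan itself, and then needs to know how far individual pieces of mass are sent.

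More formally, let $\mu$ be the uniform distribution on $[0,1]^2$, let $y_1,\ldots,y_n$ be an independent sample from $\mu$, and consider
\begin{equation}\label{eq:monge}
 \min\ \sum_{j=1}^n\int_{C_j}|x-y_j|^p\;dx,
\end{equation}
where the minimum is over partitions $(C_j)$ of the square into sets of area $1/n$. For $p=1$ the minimizer is essentially unique and is an additively weighted Voronoi tessellation \cite{GeissEtAl,HS}. That is, for suitable weights $w_j$,
\[ C_j=\{x\in[0,1]^2 : |x-y_j|-w_j\le |x-y_k|-w_k\text{ for all }k\}. \]
Each cell is star-shaped about its nucleus $y_j$.

For $p=1$ the cost \eqref{eq:monge} is of order $\sqrt{\log n/n}$ \cite{AKT}. The exact leading constant was found for $p=2$ in \cite{AST}. Exact first-order asymptotics for all finite $p\ge1$ were recently obtained on the torus in \cite{AGGT}; see \cite{HuangEtAl} for $p=1$ on the square. If one minimizes the largest distance instead, the optimum is of order $n^{-1/2}(\log n)^{3/4}$ \cite{LS,SY}.

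For $p>1$ individual distances can be bounded in terms of the cost. By strict convexity, one long displacement forces a whole ball of other points to travel far; see e.g.\ \cite{AGT,DMT}. For $p=2$ there is also a large-scale regularity theory \cite{GHO}. These arguments break down at $p=1$, where a long displacement can be exchanged for a relay of short ones at no cost. We are not aware of an earlier nontrivial upper bound for the largest distance in the optimal partition for $p=1$, nor of a lower bound better than the one that \cite{LS,SY} give for every partition.

In this article we show that the largest distance is $n^{-1/2}\exp((\log n)^{1/2+o(1)})$. The precise statement is Theorem~\ref{thm:main} in Section~\ref{sec:setting}. Section~\ref{sec:local} computes the value of the transport problem on a small square, and Section~\ref{sec:comparison} turns this into a comparison principle for the Kantorovich potential. The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:discussion} lists open questions.

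Several ideas come from elsewhere. Homogenization across logarithmically many scales is developed in \cite{OPW,OP} for curves in a Brownian potential. The leading order of the matching cost is the subject of \cite{AGGT}, and we claim no novelty for the leading term in Theorem~\ref{thm:local}; what we need is its error term, uniformly in the anisotropy. Revealing points through decreasing Gaussian noise is borrowed from stochastic localization \cite{Eldan}. We also use a Lipschitz truncation in the spirit of \cite{Muller}, improvement of flatness as in \cite{AL,Savin}, and the doubling of variables of Ishii and Lions \cite{IL}. Lemma~\ref{lem:doubling} is a quantitative relative of the theorem of Bartnik and Simon \cite{BS} that a light ray in a maximal surface cannot end in the interior.

\subsection{Why the longest cell?}

Hartmann and Schuhmacher \cite[Section~6.3]{HS} proposed the optimal partition for $p=1$ as a visual test of whether a sample comes from a given density. They suggest reading a local accumulation of elongated cells as a sign of misfit, and they point out that no quantitative guarantee is available. To interpret such a picture one has to know what chance alone produces. Our upper bound is a length that no cell exceeds under the null hypothesis, not even at the boundary. The proof of the lower bound shows that chance does produce large groups of nearly parallel cells whose lengths are on the same scale.

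\subsection{Why the exponent $1/2$?}

Here is an informal explanation. Rescale so that cells have unit area. Averaged over a region of area $e^{2t}$, the Kantorovich potential has some slope $1-\delta$. It needs the slack $\delta$ to profit from the fluctuations of the sample on the roughly $t$ finer scales. Passing to the next scale changes $\delta$ by a relative amount of order $t^{-1/2}$, of either sign. Along a well-chosen sequence of nested regions all changes have the same sign, so that $\log(1/\delta)$ reaches $\sum_{t\le\log n}t^{-1/2}\asymp\sqrt{\log n}$. A cell in such a region has opening angle about $\sqrt\delta$ and unit area, hence length about $\delta^{-1/4}$.

The finer scales together contribute an amount of order $\sqrt t$ to the cost, and a single scale contributes $1/\sqrt t$. We therefore need the local cost with a relative error close to $1/t$, in regions of arbitrarily large eccentricity.

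\section{The optimal partition of a random sample}\label{sec:setting}

From now on $p=1$.

\begin{theorem}\label{thm:main}
There is a universal constant $C_*$ such that for every $\alpha<1$ and all sufficiently large $n$ the following holds with probability at least $1-1/n$.
\begin{enumerate}[label=\alph*)]
\item Every cell has diameter at most $n^{-1/2}\exp\bigl(\sqrt{\log n}\,(\log\log n)^{C_*}\bigr)$.
\item At least $n^\alpha$ cells have diameter at least $n^{-1/2}\exp\bigl(\sqrt{\log n}\,(\log\log n)^{-C_*}\bigr)$.
\end{enumerate}
\end{theorem}

The rest of this section fixes the setting for the proof. The letters $c,C$ denote positive universal constants that may change from line to line, and $n$ is large. We write $|A|$ for area and put
\[ L=\log n,\qquad g=(\log L)^2,\qquad M=e^g. \]
Fix a multiple $h$ of $\log2$ in $[g^2,g^2+1]$. A quantity is \emph{negligible} if it is $O(M^{-A})$ for every $A$. Examples are $e^{-ch}$ and $e^{-cg^{3/2}}$. Note that $M$ exceeds every fixed power of $L$.

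\subsection{Reflection and discrepancy}

Dilate the square by $\sqrt n$, so that cells have unit area. Let $T$ be the transport map and $f(x)=\max_j(w_j-|x-y_j|)$. Then $f$ is $1$-Lipschitz and $f(Tx)-f(x)=|Tx-x|$. Extend the sample, $T$ and $f$ to the plane by repeated reflection in the sides of the square, and call the lines of reflection \emph{mirrors}. The extended $f$ is periodic and $1$-Lipschitz, with oscillation at most $\sqrt{2n}$.

Let $\xi$ be the counting measure of the extended sample minus Lebesgue measure. Since $\int\zeta\,d\xi=\int(\zeta(Tx)-\zeta(x))\,dx$, we have
\begin{equation}\label{eq:opt}
 \int\zeta\;d\xi\le0\qquad\text{if $\zeta$ has compact support and $f+\zeta$ is $1$-Lipschitz.}
\end{equation}

All exceptional events below are defined in terms of $\xi$ alone. We estimate their probabilities with the sample replaced by a Poisson process of intensity one in the dilated square, and obtain $O(n^{-2})$ in total. Conditioning on having $n$ points multiplies this by $O(\sqrt n)$.

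A set of diameter $O(\sqrt n)$ is folded into the square with bounded multiplicity. Bernstein's inequality, together with inner and outer approximation by $n^{O(1)}$ fixed sets, therefore shows that outside an event of probability $e^{-cL^2}$
\begin{equation}\label{eq:disc}
 |\xi(P)|\le L^2|P|^{1/2}\quad\text{for all parallelograms with $|P|\ge1$ and diameter $\le1000\sqrt n$.}
\end{equation}

Write $\xi_P$ for the restriction of $\xi$ to $P$ minus its mean density $\xi(P)/|P|$. Suppose that a parallelogram $Q$ as in \eqref{eq:disc} is a square in some area-preserving linear coordinates. Subdivide it dyadically down to side length in $[1,2)$, and let $\bar\zeta$ be the average of a Lipschitz function $\zeta$ over the smallest squares. Using \eqref{eq:disc} and Poincar\'e's inequality on each of the $O(L)$ levels, and Morrey's inequality on the last one, we get
\begin{equation}\label{eq:crude}
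 \Bigl|\int\bar\zeta\,d\xi_Q\Bigr|\le L^4\int_Q|\nabla\zeta|,\qquad
 \Bigl|\int\zeta\,d\xi_Q\Bigr|\le L^4|Q|^{3/4}\Bigl(\int_Q|\nabla\zeta|^4\Bigr)^{1/4}.
\end{equation}
If $\zeta$ vanishes on $\partial Q$ or on a fixed fraction of $Q$, we may replace $\xi_Q$ by $\xi|_Q$.

If a rectangle $P$ is cut into equal halves $P_1,P_2$, integration by parts gives
\begin{equation}\label{eq:bisect}
 \int\zeta\,d\xi_P=\int\zeta\,d\xi_{P_1}+\int\zeta\,d\xi_{P_2}+\int_PG\cdot\nabla\zeta,
 \qquad |G|\le\frac{\max_i|\xi(P_i)|}{\text{length of the cut}},
\end{equation}
with a field $G$ that is perpendicular to the cut and affine on each half. We denote by $N_r(Q)$ the maximum of $|\xi(Q')|/|Q'|^{1/2}$ over the dyadic subsquares $Q'\subseteq Q$ whose side is at least $e^{-r}$ times that of $Q$.

\subsection{Frames}

A \emph{frame} is a pair $(e,\delta)$ of a unit vector and a number $\delta\in(0,1]$. It defines area-preserving coordinates and a normalized potential by
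\[ Sx=\delta^{-1/4}x_1e+\delta^{1/4}x_2e^\perp,\qquad u(x)=\delta^{-3/4}\bigl(f(Sx)-(1-\delta)e\cdot Sx\bigr). \]
Once a frame is chosen, squares (always axis-parallel), discs and $\xi$ refer to these coordinates. A gradient $q$ of $u$ corresponds to the gradient $\bar q=(1-\delta+\delta q_1)e+\sqrt\delta\,q_2e^\perp$ of $f$. The constraint $|\bar q|\le1$ defines an ellipse $K$, and
\[ \{|q|\le1/2\}\subset K\subset\{q_1\le1-q_2^2/2\}. \]
Call a Lipschitz function $v$ \emph{admissible} if $\nabla v\in K$ a.e. With $H$ the support function of $K$, this implies
\begin{equation}\label{eq:onesided}
 v(x+z)-v(x)\le H(z)\le z_1+\frac{z_2^2}{2z_1}\qquad\text{for }z_1>0.
\end{equation}
There is no bound for $z_1<0$ that is uniform in $\delta$. We therefore also use the set $K_M$, defined as $K\cap\{q_1\ge-M\}$ if $\delta<1/(2M)$ and as $K$ otherwise. Its support function satisfies $H_M(z)\le CM|z|$.

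The following lemma is proved in the appendix.

\begin{lemma}\label{lem:profile}
There is a concave radial function $\omega$ on the closed unit disc, smooth and positive inside, with $\omega\to0$ and $|\nabla\omega|\to\infty$ at the boundary, such that in every frame $W(q)=\delta^{-3/4}\omega(\bar q)$ satisfies
\[ \det D^2W=(2\pi W)^{-2}. \]
On $\{|q|\le1/2\}$ we have $W\ge c$ and $-D^2W\ge cI$, and the derivatives of $W$ of each order are bounded uniformly in the frame.
\end{lemma}

Put
\[ U(t,q)=\sqrt t\,W(q),\qquad V(t,J)=\max_{q\in K}\bigl(J\cdot q+U(t,q)\bigr)\ge H(J). \]
The maximizer $q=\nabla V(t,J)$ is the interior point with $J=-\nabla U(t,q)$. With $B=-D^2U(t,q)$ we have
\begin{equation}\label{eq:pde}
 D^2V=B^{-1},\qquad \partial_tV=\partial_tU=\frac{W(q)}{2\sqrt t}=\frac1{4\pi\sqrt{\det B}}.
\end{equation}

Each interior point $q$ of $K$ has its \emph{own frame} $(e',\delta')$, given by $\bar q=(1-\delta')e'$. Passing to it means changing coordinates by a matrix of determinant one, subtracting a linear function from the potential, and dividing by $(\delta'/\delta)^{3/4}\asymp W(q)$. So Lemma~\ref{lem:profile} controls Taylor expansions at every $q$. In the own frame, the coefficients of $U(t,\cdot)$, and those of $V(t,J)-q\cdot J$ as a function of $J/\sqrt t$, are $O(\sqrt t\,W(q))$.

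\section{The transport problem on a small square}\label{sec:local}

Fix a frame. For a square $Q$, a slope $q$ and a vector field $J$ on $Q$ define
\begin{align*}
 m(Q,q)&=\frac1{|Q|}\sup\Bigl\{\int_Q\zeta\,d\xi\;:\;q+\nabla\zeta\in K_M,\ \zeta=0\text{ on }\partial Q\Bigr\},\\
 m^*(Q,q,J)&=\frac1{|Q|}\sup\Bigl\{\int\zeta\,d\xi_Q+\int_QJ\cdot\nabla\zeta\;:\;q+\nabla\zeta\in K_M\Bigr\}.
\end{align*}

\begin{theorem}\label{thm:local}
There is $c_0\in(0,1/8]$ with the following property. Let $Q$ be a square of side $e^t$, $\sqrt L/3\le t\le L$, that meets no mirror. Outside an event of probability $e^{-cL^2}$, for all $|q|\le c_0$,
\begin{enumerate}[label=\alph*)]
\item $m(Q,q)\ge U(t,q)-g^C/\sqrt t$;
\item $m^*(Q,q,J)\le U(t,q)+(CA^2+g^C)/\sqrt t$ for every affine field $J$ such that $A=\sup_Q|J+\nabla U(t,q)|+hN_h(Q)$ is at most $c_0\sqrt t$.
\end{enumerate}
The constants do not depend on the frame.
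\end{theorem}

The main work lies in the corresponding bounds in expectation.

\begin{lemma}\label{lem:mean}
Let $Q$ have side $e^t$, $\sqrt L/4\le t\le L$, and contain a fixed number $|Q|+O(L^2|Q|^{1/2})$ of independent uniform points. Let $|q|\le1/4$, and let $J$ be affine with $A=\sup_Q|J+\nabla U(t,q)|\le c\sqrt t$. Then
\[ \EE\,m(Q,q)\ge U(t,q)-\frac{g^C}{\sqrt t},\qquad \EE\,m^*(Q,q,J)\le U(t,q)+\frac{CA^2+g^C}{\sqrt t}. \]
\end{lemma}

\begin{proof}
We build a potential and a flux by the same martingale construction.

\emph{Step 1: Construction.} Put $t_k=t-kh$, $s_k=e^{2t_k}$ and $\tau_k=t_k+h^4$ for $0\le k\le\kappa$, where $\kappa$ is the last index with $t_\kappa\ge h$. Put $s_{\kappa+1}=0$. Start particles at independent uniform positions $Y_i^1\in Q$, and obtain $Y_i^{k+1}$ from $Y_i^k$ by adding an independent centered Gaussian vector of covariance $(s_k-s_{k+1})I$. Folding the plane onto $Q$ by reflections in its sides maps the $Y_i^{\kappa+1}$ to independent uniform points, which we take as the points of $\xi$.

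Let $\mcf_k$ be generated by the positions up to stage $k$, with $\mcf_0$ trivial. Let $\rho_s$ be the centered Gaussian density of covariance $sI$, with $\rho_0$ the unit mass at the origin. For a function or field $\Phi$ set
\[ \Delta_k^i\Phi(x)=\rho_{s_{k+1}}*\Phi(x-Y_i^{k+1})-\rho_{s_k}*\Phi(x-Y_i^k). \]
Given $\mcf_k$, these variables are centered and independent in $i$. This remains true if each particle uses its own $\mcf_k$-measurable $\Phi$.

For a positive definite matrix $B$ let $\Psi_B$ be the fundamental solution of $-\operatorname{div}B\nabla$. We define two sequences of random fields $X_k$, each with a \emph{state} $q_k$:
\begin{align*}
 &\text{gradient:}&&X_0=X_1=q,&&X_{k+1}=X_k+\textstyle\sum_i\Delta_k^i\nabla\Psi_{B_k^i},&&q_k=X_k;\\
 &\text{flux:}&&X_0=J,\ X_1=J+G,&&X_{k+1}=X_k+\textstyle\sum_iB_k^i\Delta_k^i\nabla\Psi_{B_k^i},&&q_k=\nabla V(\tau_k,X_k).
\end{align*}
Here $1\le k<\kappa$, and $J$ and $G$ are taken to be zero outside $Q$. The field $G$ is the sum over $i$ of the gradients of the Neumann Green function of $Q$ with source the folded Gaussian $\rho_{s_1}(\cdot-Y_i^1)$. Its summands are centered, and their derivatives of order $j=0,1$ are $O((\sqrt{s_1}+|x-Y_i^1|)^{-1-j})$. In particular $G(x)$ has variance $O(h)$.

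To choose the matrices, let $b=(1-\delta)e$ and
\[ d(q)=\log\frac{1-b\cdot\bar q}{\sqrt{(1-|b|^2)(1-|\bar q|^2)}}\ge0. \]
The first two derivatives of $d$ at $q$ are bounded in the own frame $(e',\delta')$ of $q$. Moreover $\max(\delta,\delta')\le1-b\cdot\bar q\le4e^{2d(q)}\min(\delta,\delta')$. Hence there is $c_1>0$ such that $d(q)\le2c_1g$ implies that $q\in K_M$, that $W(q)^{\pm1}\le M$, and that the change to the own frame has norm at most $M$. We set
\[ B_k(x)=-D^2U(\tau_k,q_k(x)),\qquad B_k^i=B_{k-1}(Y_i^k), \]
where in the first formula $q_k(x)$ is replaced by $0$ if it is not an interior point with $d\le2c_1g$. Note the lag of one step in the second formula.

\emph{Step 2: The increments.} The $i$-th summand of $X_{k+1}(x)-X_k(x)$ is bounded by $M^Cs_{k+1}^{-1/2}$, and its conditional second moment is at most
\begin{equation}\label{eq:kernel}
 M^Cs_k\,(s_k+|x-Y_i^k|^2)^{-2}.
\end{equation}
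The same bounds hold for its spatial derivative multiplied by $\sqrt{s_{k+1}}$. By Rosenthal's inequality, $X_k(x)$ and $\sqrt{s_k}\,\nabla X_k(x)$ have $L^r$-norms $O(M^C)$ for every $r$. We may therefore discard events of negligible probability when taking expectations.

Let $Q^-$ consist of the points of $Q$ at distance at least $2e^{t-h/2}$ from $\partial Q$. Fix $x\in Q^-$ and consider the disc of radius $e^{h/2}\sqrt{s_k}=e^{-h/2}\sqrt{s_{k-1}}$ about $x$. Outside an event of negligible probability three things hold. By Morrey's inequality the oscillation of $X_{k-1}$ on the disc is negligible. By \eqref{eq:kernel} the particles outside the disc contribute negligibly to the conditional covariance of the increment. Given $\mcf_{k-1}$, the $Y_i^k$ are independent with total intensity negligibly close to one on the disc, so by Chebyshev's inequality the sum over particles in this covariance can be replaced by an integral.

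The integral is computed by Plancherel's theorem from the identity
\begin{equation}\label{eq:frullani}
 \frac1{(2\pi)^2}\int_{\RR^2}\frac{e^{-s_{k+1}|\eta|^2}-e^{-s_k|\eta|^2}}{\eta\cdot B\eta}\;d\eta=\frac h{2\pi\sqrt{\det B}}
\end{equation}
and its derivative in $B$. If $d(q_{k-1}(x))\le c_1g$, we obtain with $B'=B_{k-1}(x)$, up to a negligible error,
\begin{equation}\label{eq:cov}
 \operatorname{Cov}(X_{k+1}(x)\mid\mcf_k)=\frac{h\,(B')^{\mp1}}{4\pi\sqrt{\det B'}},
\end{equation}
with the upper sign for the gradient and the lower sign for the flux. Conditional third moments of the increment are negligible because each summand is. In the own frame of $q_{k-1}(x)$, the increment of the gradient, and that of the flux divided by $\sqrt{\tau_k}$, have variance $O(h/\tau_k)$. By Bernstein's inequality they are at most $g\sqrt{h/\tau_k}$ outside an event of negligible probability. The same bounds hold for the initial step $G$.

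Kill the process at $x$ on these exceptional events, and stop it when $d(q_k)$ first exceeds $c_1g$. For $1\le\theta\le g$, Taylor expansion shows that each step multiplies $\EE\,e^{\theta d(q_k)}$ by at most $1+C\theta^2h/\tau_k$. Since $\sum_kh/\tau_k\le C\log L$, the probability of stopping is at most $\exp(C\theta^2\log L-c_1\theta g)$. For $\theta=c\log L$ this is $e^{-cg^{3/2}}$, which is negligible. So we may use \eqref{eq:cov} at all stages.

\emph{Step 3: The value.} Let $Z=U$ and $a_k=h/(2\pi\sqrt{\det B_{k-1}(x)})$ for the gradient, and let $Z=V$ and $a_k=0$ for the flux. We claim that
\begin{equation}\label{eq:taylor}
 \EE[Z(\tau_{k+1},X_{k+1})\mid\mcf_k]+a_k=Z(\tau_k,X_k)+O\bigl(g^2h^2\tau_k^{-3/2}W(q_k)\bigr).
\end{equation}
Expand in the own frame of $q_k$. Terms linear in the increment have mean zero, cubic terms have negligible mean, and the remainder is $O(h^2\tau_k^{-3/2}W(q_k))$. With $B=B_k(x)$, equations \eqref{eq:pde} and \eqref{eq:cov} show that the other terms add up to $h/(4\pi)$ times
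\[ \frac2{\sqrt{\det B'}}-\frac{\operatorname{tr}(B(B')^{-1})}{2\sqrt{\det B'}}-\frac1{\sqrt{\det B}}
 \qquad\text{and}\qquad
 \frac{\operatorname{tr}(B^{-1}B')}{2\sqrt{\det B'}}-\frac1{\sqrt{\det B}}, \]
respectively. Both expressions vanish at $B'=B$ together with their first derivatives. As the relative difference of $B'$ and $B$ is $O(g\sqrt{h/\tau_k})$, this proves \eqref{eq:taylor}.

Differentiating \eqref{eq:pde} in $t$ shows that $\dot Z=\partial_tZ$ solves $\partial_t\dot Z=\operatorname{tr}(B^{\mp1}D^2\dot Z)/(8\pi\sqrt{\det B})$. By the same expansion, $\dot Z(\tau_k,X_k)=W(q_k)/(2\sqrt{\tau_k})$ is a martingale up to relative errors $O(g(h/\tau_k)^{3/2})$. These have a bounded sum, so $\EE W(q_k)\le C\sqrt{\tau_k/t}$. We insert this in \eqref{eq:taylor} and sum over $k$. The step $G$ and the time shift $h^4$ cost $O(g^C/\sqrt t)$, and we arrive at
\begin{equation}\label{eq:value}
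 \EE Z(\tau_\kappa,X_\kappa)+\sum_{k=1}^{\kappa-1}\EE a_k=Z(t,X_0)+O\Bigl(\frac{g^C}{\sqrt t}\Bigr),\qquad \EE W(q_\kappa)\le\frac{g^C}{\sqrt t}.
\end{equation}

\emph{Step 4: The bound for $m$.} For the gradient we have $X_\kappa=q+\nabla\psi$, where $\psi=\sum_{k,i}\Delta_k^i\Psi_{B_k^i}$ is centered with $L^r$-norms $O(M^C\sqrt{s_1})$. Let $0\le\chi\le1$ be a cutoff that vanishes within distance $e^t/M$ of $\partial Q$, equals one beyond twice this distance, and has $|\nabla\chi|\le CMe^{-t}$. Put $\zeta_0=\chi\psi$.

The probability that some particle leaves $Q$ and is folded back into the support of $\chi$ is below $e^{-L^2}$. So up to a negligible error $\EE\int\zeta_0\,d\xi$ is the expected pairing of the final values of two martingales, the partial sums of $\chi\psi$ and $\sum_i\rho_{s_k}(\cdot-Y_i^k)$. Increments with different $k$ or $i$ are orthogonal. By \eqref{eq:frullani}, the pair $(k,i)$ contributes $\chi(Y_i^k)h/(2\pi\sqrt{\det B_k^i})$, up to a negligible error. Averaging over $Y_i^k$ given $\mcf_{k-1}$ and using both parts of \eqref{eq:value}, we get
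\[ \frac1{|Q|}\,\EE\int\zeta_0\,d\xi\ge U(t,q)-\frac{g^C}{\sqrt t}. \]

It remains to enforce the constraint. By Step~2 and the convexity of $K_M$, the function $F=\operatorname{dist}(q+\nabla\zeta_0,K_M)$ has negligible expected mean over $Q$. Let $\eta=M^{-4}$, and let $E$ be the set where the Hardy--Littlewood maximal function of $F$ is at most $\eta^2$. Outside an event of negligible probability, $E$ contains the complement of the interior of $Q$ and all but a negligible fraction of $Q$.

For $x,y\in E$ integrate $\nabla\zeta_0$ along the two-segment paths from $x$ to $y$ whose corner lies on the bisector, within $\eta|x-y|$ of the midpoint. The detour costs at most $CM\eta|x-y|$, and $F$ contributes on average at most $C\eta^{-1}\eta^2|x-y|$. Since $H_M(z)-q\cdot z\ge|z|/4$, this gives
\[ \zeta_0(y)-\zeta_0(x)\le(1+CM\eta)\bigl(H_M(y-x)-q\cdot(y-x)\bigr). \]
Extend $\zeta_0$ from $E$ to the plane preserving this inequality (McShane's extension), and divide by $1+CM\eta$. The result is a competitor for $m(Q,q)$. The bounds \eqref{eq:crude} hold for the present points by the same proof, and they show that the modification changes the expected value per unit area by $O(1/M)$. On the exceptional event we use $m\ge0$.

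\emph{Step 5: The bound for $m^*$.} We complete the flux by one more step. For particle $i$, let $z$ be uniform on $[1,2]\times[0,1]$ in the own frame of the state that defines $B=B_\kappa^i$. Define fields $\gamma^i$ and $\Phi^i$ by
\[ \int F\cdot\gamma^i=\EE_z\int_0^1F(-rz)\cdot z\;dr\quad\text{for all fields }F,\qquad
 \Phi^i=\gamma^i+\EE_z\,B\nabla\Psi_B(\cdot+z). \]
Then $\int\nabla\zeta\cdot\Phi^i=\zeta(0)$ for compactly supported $\zeta$. In that frame $\gamma^i$ has bounded support, $|\gamma^i(x)|\le C/|x|$, and $|\Phi^i(x)-\gamma^i(x)|\le C/(1+|x|)$. The field $j=X_\kappa+\sum_i\Delta_\kappa^i\Phi^i$ has $L^{3/2}$-norm $O(M^C)$ at each point.

Fix $x\in Q^-$ and write $j(x)=X_\kappa+\Theta+\sum_i\gamma_i$ with $\gamma_i=\gamma^i(x-Y_i^{\kappa+1})$. Given $\mcf_\kappa$, and in the own frame of $q_\kappa(x)$, the vector $\Theta$ is a sum of independent bounded terms with total mean $O(1)$ and variance $O(h)$. So $|\Theta|\le Ch\ll\sqrt{\tau_\kappa}$ outside an event of negligible probability. Since $H$ is subadditive and $H\le V$, expansion of $V$ gives
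\[ H(j)\le V(\tau_\kappa,X_\kappa)+q_\kappa\cdot(j-X_\kappa)+CW(q_\kappa)+\sum_i\bigl(H(\gamma_i)-q_\kappa\cdot\gamma_i\bigr). \]
The second term is conditionally centered. The last has conditional mean $O(W(q_\kappa))$, because $H(z)-q_\kappa\cdot z\le CW(q_\kappa)$ by \eqref{eq:onesided} in the own frame. On the exceptional events we use $H_M(j)\le CM|j|$. With \eqref{eq:value} and $\EE j(x)=J(x)$ we obtain
\begin{equation}\label{eq:fluxcost}
 \EE[H_M(j)-q\cdot j]\le V(t,J)-q\cdot J+\frac{g^C}{\sqrt t}\le U(t,q)+\frac{CA^2+g^C}{\sqrt t}.
\end{equation}

Now take a competitor $\zeta$ for $m^*$, normalized to vanish at the center of $Q$. Extend it by folding and cut it off between $2Q$ and $3Q$; Gaussian tails make the effect of the cutoff negligible. Whatever the matrices $B_k^i$ are, the divergences of the increments telescope, and so
\[ \int\zeta\,d\xi_Q+\int_QJ\cdot\nabla\zeta=\int_{3Q}j\cdot\nabla\zeta
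 \le\int_{Q^-}\bigl(H_M(j)-q\cdot j\bigr)+CM\int_{3Q\setminus Q^-}|j|. \]
The last term has negligible expectation relative to $|Q|$. Indeed, the layer of width $2e^{t-h/2}$ on either side of $\partial Q$ has negligible relative area, and further out $\EE|j|$ is negligible by \eqref{eq:kernel}, which at such distances also covers the last step. The claim follows from \eqref{eq:fluxcost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Split $Q$ into $e^{2h}$ equal squares $Q'$. Iterating \eqref{eq:bisect} gives a field $G$ with $|G|\le ChN_h(Q)$ that is affine on each $Q'$, depends only on the numbers of points in the $Q'$, and satisfies
\[ m^*(Q,q,J)\le e^{-2h}\sum_{Q'}m^*(Q',q,J+G). \]
Also $m(Q,q)\ge e^{-2h}\sum_{Q'}m(Q',q)$. Condition on the numbers of points. The summands are then independent, and Lemma~\ref{lem:mean} bounds their means if $c_0$ is small. By \eqref{eq:crude} we may truncate them at $ML^5$. By Hoeffding's inequality a deviation of the average by $1/L$ has probability at most $\exp(-e^h)$. Finally take a union bound over a net of mesh $M^{-3}$ in $(q,J)$. This suffices because $m$ and $m^*$ are $M^2$-Lipschitz in these parameters; for $m$ this follows from its concavity in $q$.
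\end{proof}

\section{A comparison principle}\label{sec:comparison}

A \emph{box} is a square $B$ in some frame, of side $R=e^t$ with $\sqrt L/2\le t\le L$, whose diameter in the original coordinates is at most $100\sqrt n$. It is \emph{good} if \eqref{eq:disc} holds and the conclusions of Theorem~\ref{thm:local} hold for all its dyadic subsquares to which that theorem applies. Outside an event of probability $e^{-cL^2}$, all boxes in a given family of size $n^{O(1)}$ are good. The rare large fluctuations of the sample enter only through
\[ \eps(B)=g^{C_1}\,\frac{1+N_{2h}(B)}{\sqrt t}, \]
where $C_1$ is a large constant. Our aim is to compare $u$ with solutions of the elliptic equation
\[ \mcl\phi:=-\operatorname{div}\nabla W(\nabla\phi)=0. \]
We first show that nothing is lost by working with $K_M$. Let $B'$ be the concentric square of side $(1-M^{-1/4})R$.

\begin{lemma}\label{lem:trunc}
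Assume \eqref{eq:disc}. Let $v$ be admissible on $\RR^2$ and equal outside $B'$ to a function $\phi$ with $|\nabla\phi|\le c_0$. Put $v'(x)=\sup_z(v(x+z)-H_M(z))$. Then the supremum can be restricted to $|z|\le CR/\sqrt M$, we have $\nabla v'\in K_M$, $v'\ge v$, $v'=\phi$ outside $B$, and
\[ \int(v'-v)\,dx\le CR|B|/M,\qquad \int(v'-v)\,d\xi\ge-|B|/L. \]
\end{lemma}

\begin{proof}
We may assume $K_M\ne K$. For $1\le\lambda\le M$ the half-width $b(\lambda)$ of $K$ at $q_1=-\lambda$ is then of order $\sqrt\lambda$. Apart from $z=0$, only those $z$ with $H_M(z)<H(z)$ matter in the supremum. For these $H_M(z)=-Mz_1+b(M)|z_2|$, and we claim that
\[ H_M(z)\ge c\|z\|,\qquad\text{where }\|z\|=M|z_1|+\sqrt M|z_2|. \]
This is clear if $z_1\le0$. If $z_1>0$, then $Mz_1\le b(M)|z_2|$, and so $H_M(z)\ge(b(\theta M)-\theta b(M))|z_2|\ge c\sqrt M|z_2|$ for a small constant $\theta$.

From $\partial_1v\le1$ and the boundary values we get $|v-\phi|\le CR$ and $\int_B(|\partial_1v|+|\partial_2v|^2)\le C|B|$. Hence only $\|z\|\le CR$ matters, and $v'=\phi$ outside $B$. By construction $\nabla v'\in K_M$, so $v'$ satisfies the same two bounds.

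Put $\zeta=v'-v\ge0$. If $\zeta(x)>0$, then $v(x+z)-v(x)\ge c\lambda$ for some $z$ with $\|z\|=\lambda>0$. Apply \eqref{eq:onesided} to increments in $[\lambda/M,2\lambda/M]\times[0,c'\lambda/\sqrt M]$ that end at $x+z$, with $c'$ small. It follows that $v-v(x)\ge c\lambda/2$ on a fixed fraction of a $\|\cdot\|$-ball of radius $C\lambda$ about $x$. By the pointwise Poincar\'e inequality, the maximal function of $F=|\partial_1v|/M+|\partial_2v|/\sqrt M$ over such balls is at least $c$ at $x$. Where $F\ge c/2$, the constraint $\nabla v\in K$ gives $F\le C|\partial_1v|/M$. The weak maximal inequality and then Cauchy--Schwarz yield
\[ |\{\zeta>0\}|\le C|B|/M,\qquad\int|\partial_1\zeta|\le C|B|,\qquad\int|\partial_2\zeta|\le C|B|/\sqrt M. \]
This proves the first estimate.

For the second, let $\theta=M^{-1/8}$ and tile the plane by rectangles $P$ of size $\theta\times\theta^{-1}$. For $y\in P$ and $x\in P-(2\theta,0)$ we have
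\[ \zeta(x)-\zeta(y)\le H(y-x)+H_M(x-y)\le\beta:=CM^{7/8}. \]
Let $\bar\zeta$ be equal on $P$ to the mean of $(\zeta-\beta)_+$ over $P-(2\theta,0)$. Then $\zeta\ge\bar\zeta$ everywhere, in particular at the sample points, and $\int(\zeta-\bar\zeta)\,dx\le C\beta|B|/M$. Thus $\int\zeta\,d\xi\ge\int\bar\zeta\,d\xi-CM^{-1/8}|B|$. Now apply \eqref{eq:crude} in the coordinates $(x_1/\theta,\theta x_2)$, on squares of side about $4\theta R$. This gives $|\int\bar\zeta\,d\xi|\le L^4\int(\theta|\partial_1\zeta|+\theta^{-1}|\partial_2\zeta|)\le CL^4M^{-1/8}|B|$.
\end{proof}

\begin{theorem}\label{thm:comparison}
Let $B$ be a good box with $\eps=\eps(B)\le1$, and let $\Omega\subset\frac12B$ be open. Let $\phi$ satisfy $|\nabla\phi|\le c_0$ and $|D^2\phi|\le L^3/R$ on $\RR^2$, and suppose $u\le\phi$ on $\partial\Omega$. Put $\zeta_0=(u-\phi)_+1_\Omega$.
\begin{enumerate}[label=\alph*)]
\item For every field $E$ with $|E|\le c_0/2$ and $|\nabla E|\le L^3/R$,
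\[ \int E\cdot\nabla\zeta_0\le\int\zeta_0\,\mcl\phi+C\int_B|E|^2+(\eps/g)^2|B|. \]
\item If $\mcl\phi\le0$ in $\Omega$, then $u\le\phi+\eps R$ in $\Omega$.
\end{enumerate}
Likewise, $u\ge\phi$ on $\partial\Omega$ and $\mcl\phi\ge0$ in $\Omega$ imply $u\ge\phi-\eps R$ in $\Omega$.
\end{theorem}

\begin{proof}
Raise $\phi$ by $R/M$. Split $B$ into $e^{2h}$ equal squares $Q$, and let $q_Q$ be the value of $\nabla\phi$ at the center of $Q$. The squares that meet a mirror form a negligible fraction, and by \eqref{eq:crude} they contribute negligibly to all sums below. On every other $Q\subset B'$ add to $\phi$ a maximizer for $m(Q,q_Q)$, multiplied by $1-M^{-2}$. The resulting function $F$ is admissible, and $|F-\phi|/R$ is negligible. So $F\ge u$ on $\partial\Omega$.

Let $v=\max(u,F)$ in $\Omega$ and $v=F$ elsewhere. Replacing $u$ by $\min(u,F)$ in $\Omega$ keeps it admissible and changes it by $F-v$. Hence $\int(v-F)\,d\xi\ge0$ by \eqref{eq:opt}. With $v'$ from Lemma~\ref{lem:trunc} and $\zeta=v'-\phi$, Theorem~\ref{thm:local}\,a) gives
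\begin{equation}\label{eq:low}
 \int\zeta\,d\xi\ge\int_BU(t,\nabla\phi)-\frac{g^C}{\sqrt t}|B|.
\end{equation}
On the other hand $\zeta$ vanishes on $\partial B$, so \eqref{eq:bisect} yields
\begin{equation}\label{eq:split}
 \int\zeta\,d\xi=\sum_Q\int\zeta\,d\xi_Q+\int_BG\cdot\nabla\zeta,
\end{equation}
with $G$ affine on each $Q$ and $|G|\le ChN_h(B)$. Let $J=\sqrt t\,E-\nabla U(t,\nabla\phi)$, which is constant on each $Q$ up to a negligible error. Theorem~\ref{thm:local}\,b) for the fields $J+G$ gives
\begin{equation}\label{eq:up}
 \int\zeta\,d\xi+\int J\cdot\nabla\zeta\le\int_BU(t,\nabla\phi)+C\sqrt t\int_B|E|^2+\frac{g^C(1+N_{2h}(B))^2}{\sqrt t}|B|.
\end{equation}
Subtract \eqref{eq:low}, divide by $\sqrt t$ and integrate by parts. Since $\int|\zeta-\zeta_0|\le CR|B|/M$, we may replace $\zeta$ by $\zeta_0$. This proves a) if $C_1$ is large.

For b) scale so that $R=1$. Put $\eps'=\eps/g$ and $r=2\eps'/c_0$, and take $E(x)=-\eps'(x-x')/\max(r,|x-x'|)^2$. Then a) says that the mean of $\zeta_0$ over the disc of radius $r$ about $x'$ is at most $C\eps'\log L$. The function $\phi+\zeta_0$ is admissible, so by \eqref{eq:onesided} the value of $\zeta_0$ at $x'+(2r,0)$ exceeds this mean by at most $Cr$. Thus $\zeta_0\le\eps$. The last statement follows in the same way with maxima and minima exchanged.
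\end{proof}

We say that $u$ is \emph{$\eps$-regular} on a disc of radius $R$ if each subdisc of radius $r\ge R/L$ lies in $\frac12B$ for a good box $B$ of side at most $32r$ with $\eps(B)\le\eps$. Note that then $\eps\ge g/\sqrt L$. In the next lemma lengths and values of $u$ are divided by a common factor, and $D_r$ is the disc of radius $r$ about the origin.

\begin{lemma}\label{lem:flat}
There is $\beta_0>0$ with the following property. Let $u$ be $\eps$-regular on $D_4$ with $\eps\le\beta_0$, and let $a$ be affine with $|\nabla a|\le c_0/4$. Suppose that one of the functions $\pm(u-a)$ is at most $\beta_0$ on $D_4$ and at least $-\beta_0$ at the origin. Then
\begin{enumerate}[label=\alph*)]
\item there is an affine $a'$ with $|\nabla a'|\le c_0/2$ and $|u-a'|\le C\eps^3$ on $D_{\eps^2}$;
\item there is a smooth $\phi$ on $D_{1/4}$ with $\mcl\phi=0$, $|\nabla\phi|\le c_0$, $|D^2\phi|\le C$ and $|u-\phi|\le C\eps$.
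\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Given $\kappa>0$, we have $|u-a|\le\kappa$ on $D_1$ if $\beta_0$ is small.} We treat the sign $+$; the other is symmetric. Suppose $u-a<-\kappa$ somewhere in $D_1$. By \eqref{eq:onesided}, $u-a\le-\kappa/2$ on a disc of radius $c\kappa$ about some $z\in D_{3/2}$. On the annulus $c\kappa<|x-z|<2$ consider
\[ \phi=a+\beta_0-\beta\bigl(|x-z|^{-A}-2^{-A}\bigr). \]
For a large constant $A$ and small $\beta=\beta(\kappa)$ we have $\mcl\phi\le0$, and $\phi\ge u$ on the boundary. Theorem~\ref{thm:comparison}\,b) gives $(u-a)(0)\le\beta_0-c\beta+C\eps$, a contradiction for small $\beta_0$.

\emph{Step 2: Improvement of flatness.} We claim that there are constants $\theta,\kappa_0,C_0$ such that the following holds. If $|u-a|\le\kappa r$ on a subdisc of radius $r\ge4/L$, where $C_0\eps\le\kappa\le\kappa_0$ and $a$ is any affine function with $|\nabla a|\le c_0/2$, then $|u-a'|\le\theta^{3/2}\kappa r$ on the concentric disc of radius $\theta r$, for an affine $a'$ with $|\nabla a'-\nabla a|\le C\kappa$.

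Rescale the subdisc to $D_1$ and consider any sequence of such situations with $\kappa\to0$ and $\eps/\kappa\to0$. We first show that the functions $(u-a)/\kappa$ are asymptotically equicontinuous on $D_{1/2}$. Apply Theorem~\ref{thm:comparison}\,a) with $\Omega=D_1$ and $\phi=a+\kappa(4|x|^2-3)$, so that $\zeta_0=u-\phi$ on $D_{0.7}$. Let $\tilde u$ be the mollification of $u-a$ at scale $1/L$. Mollifying the test field, we get
\[ \int E\cdot\nabla\tilde u\le C\kappa^2+C\int|E|^2 \]
for all measurable $E$ supported in $D_{0.6}$ with $|E|\le c_0/2$. Fix $z\in D_{1/2}$ and a small $s>0$, and put $\lambda=\kappa/\sqrt{\log(1/s)}$. Let $E$ have the direction of $\nabla\tilde u$ and length $\lambda/|x-z|$ on $s<|x-z|<0.1$. It follows that $\tilde u$ has oscillation at most $C\lambda$ on some circle about $z$ of radius at least $s$. By \eqref{eq:onesided}, $u-a$ is bounded above by one horizontal translate of $\tilde u$ and below by another, with shifts and errors $O(1/L)$. Comparison with $a+\text{const}$ on the two shifted discs shows that $u-a$ has oscillation at most $C(\lambda+\eps)$ within distance $s/2$ of $z$, as required.

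A subsequence of $(u-a)/\kappa$ therefore converges uniformly on $D_{1/2}$ to a continuous $v$ with $|v|\le1$, and $-D^2W(\nabla a)$ converges to a matrix $A$ with $cI\le A\le CI$. Comparison with $a+\kappa P$ for quadratic polynomials $P$ shows that $\operatorname{tr}(AD^2v)=0$ in the viscosity sense, hence classically. So $v$ is within $C\theta^2$ of an affine function of bounded slope on $D_\theta$. Choosing $\theta$ with $C\theta^2<\theta^{3/2}$ proves the claim by contradiction.

\emph{Step 3: Conclusion.} Fix a small $\kappa$ in Step~1 and iterate Step~2 about each point of $D_{3/4}$. On every disc of radius $r\in[r_0,1/4]$ about such a point, $u$ is within $C\kappa r^{3/2}$ of an affine function, where $r_0=(C\eps/\kappa)^2$. This gives a).

It also shows that the mollification $u_0$ of $u$ at scale $r_0$ satisfies $|u-u_0|\le C\eps$, $\|u_0-a\|_{C^{1,1/2}}\le C\kappa$ and $\|u_0-a\|_{C^3}\le L^2$ on $D_{1/2}$. For small $\kappa$, the contraction principle and the Schauder estimates \cite[Chapters~6 and~8]{GT} give a solution of $\mcl\phi=0$ in $D_{1/2}$ with boundary values $u_0$. It satisfies $\|\phi-a\|_{C^{1,1/2}}\le C\kappa$ and $|D^2\phi|\le CL^2$, and $|D^2\phi|\le C$ on $D_{1/4}$. Extend $\phi$ to the plane and apply Theorem~\ref{thm:comparison} from both sides to get b).
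\end{proof}

\section{The upper bound}\label{sec:upper}

In the original coordinates, call $(x,y,\delta)$ \emph{taut} if $f(y)-f(x)\ge(1-\delta)|y-x|$. Its \emph{length} is $\ell=|y-x|$ and its \emph{level} is $t=\log(\ell\delta^{1/4})$. We show that a taut triple can be traded for a longer one with almost the same $\delta$.

We use a fixed family of $n^{O(1)}$ boxes, all of which we may assume good. For a small constant $c$, take the frames in which $\delta\ge n^{-3}$ is a power of $1-c$ and the angle of $e$ is a multiple of $c\sqrt\delta$. In each of them take the boxes within distance $n$ of the origin that have side $2^k$ and center in $2^{k-3}\ZZ^2$ for some $k$.

Such a box, with frame $(e',\delta')$, is \emph{near} a triple $(x_0,y_0,\delta)$ of direction $e_0$ and level $t$ if $\delta'/\delta\in[\frac14,4]$, $|e'-e_0|\le L^{C_2}\sqrt\delta$, its side is within a factor $L^{C_2}$ of $e^t$, and its center is within $L^{C_2}e^t$ of $x_0$ in the frame $(e_0,\delta)$. Here $C_2$ and, below, $C_3$ are large constants.

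\begin{lemma}\label{lem:doubling}
Let $(x_0,y_0,\delta)$ be taut, with length $\ell$, level $t\ge\sqrt L$, $\delta\le1/2$ and $|x_0|\le n/2$. Let $\gamma$ be $C_3$ times the largest value of $\eps(B)$ among the boxes near it. If $\gamma\le1/10$, there is a taut triple $(x,y,(1+2\gamma)\delta)$ with length in $[2\ell,4\ell]$. Its direction is within $L^C\sqrt\delta$ of $e_0$, and $x$ is within $L^Ce^t$ of $x_0$ in the frame $(e_0,\delta)$.
\end{lemma}

\begin{proof}
The bound on the oscillation of $f$ gives $\ell\le3\sqrt n$. For a pair $(x,y)$ write $r=|y-x|$ and $e=(y-x)/r$. With $\delta_1=(1+2\gamma)\delta$ and a small constant $\beta$, put
\begin{gather*}
 \Theta(x,y)=1+\frac{|e-e_0|^2}\delta+\frac{((x-x_0)\cdot e^\perp)^2}{\delta\ell^2}+\frac{|x-x_0|^2}{\ell^2},\\
 \Phi(x,y)=(1-\delta_1)r+\gamma\delta\sqrt{r\ell}\;\Theta(x,y)^\beta.
\end{gather*}
Maximize $f(y)-f(x)-\Phi(x,y)$ over $0<r\le4\ell$. The value at $(x_0,y_0)$ is at least $\gamma\delta\ell$. Every pair that does as well satisfies $\delta_1r\ge\gamma\delta\ell+\gamma\delta\sqrt{r\ell}\,\Theta^\beta$, and hence
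\[ r\ge\gamma\ell/2,\qquad\gamma/2\le\lambda:=\gamma\Theta^\beta\sqrt{\ell/r}\le1+2\gamma,\qquad\Theta\le L^{1/\beta}. \]
So the maximum is attained at some $(\bar x,\bar y)$, and $(\bar x,\bar y,\delta_1)$ is taut and located as claimed. It remains to exclude $r<2\ell$.

Suppose $r<2\ell$. With $\Theta$ frozen, the derivative of $\Phi$ in $r$ is $1-\delta_2$, where $\delta_2=\delta_1-\delta\lambda/2\in[\delta_1/2,\delta_1]$. Pass to the frame of our family closest to $(e,\delta_2)$, and rescale so that $|\bar y-\bar x|=1$. In a neighborhood of $(\bar x,\bar y)$ of fixed size,
\[ u(y)-u(x)-\Phi_0(y-x)-\Phi_1(x,y) \]
is maximal at $(\bar x,\bar y)$. Here $\Phi_0$ is the normalized form of $\Phi$ with $\Theta$ frozen, and $\Phi_1$ is the rest. The function $\Phi_0$ has bounded second derivatives, and its gradient at $\bar y-\bar x$ is at most $c_0/8$. It is the sum of a $1$-homogeneous function and a $\frac12$-homogeneous one of order $\lambda$, so
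\begin{equation}\label{eq:concave}
 z\cdot D^2\Phi_0(z)z\le-c\lambda.
\end{equation}
In these coordinates the first two derivatives of $e$ are $O(\sqrt\delta)$. Hence those of each of the three quantities squared in $\Theta$ are $O(\sqrt\Theta)$, those of $\log\Theta$ are bounded, and those of $\Phi_1$ are $O(\beta\lambda)$.

Thus $u$ is touched from above at $\bar y$, and from below at $\bar x$, by functions of slope at most $c_0/4$ and bounded curvature. Lemma~\ref{lem:flat} applies about both points, with $\eps=\gamma/C_3$, on discs of a small radius that does not depend on $\beta$. It gives solutions $\phi_1$ near $\bar x$ and $\phi_2$ near $\bar y$ that have bounded Hessians and are within $C\eps$ of $u$. If $C_3$ is large in terms of $\beta$, the function
\[ \phi_2(y)-\phi_1(x)-\Phi_0(y-x)-\Phi_1(x,y)-\beta\lambda\bigl(|x-\bar x|^2+|y-\bar y|^2\bigr) \]
therefore has an interior local maximum $(x,y)$. At this point $\nabla\phi_2(y)-\nabla\phi_1(x)=O(\beta\lambda)$.

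Put $z=y-x$ and write $A=-D^2W(\nabla\phi_2(y))$ in the form $a\,z\otimes z+b\otimes b$ with $a\asymp1$ and $|b|\le C$. Add the second-order conditions for the variations $(b,b)$ and $\sqrt a\,(-z,z)$ of $(x,y)$. By \eqref{eq:concave},
\[ \operatorname{tr}\bigl(A(D^2\phi_2(y)-D^2\phi_1(x))\bigr)\le-c\lambda+C\beta\lambda. \]
But $\mcl\phi_1=\mcl\phi_2=0$ shows that the left-hand side is $O(\beta\lambda)$. For small $\beta$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,a)]
Let $x$ belong to the cell of $y_j$ and suppose $D=|y_j-x|\ge2e^{\sqrt L}$. Then $(x,y_j,\delta)$ is taut for every $\delta$. Choose $\delta=\delta_0$ so that the level is $\sqrt L$; thus $\log(1/\delta_0)=4(\log D-\sqrt L)$.

We construct a chain of taut triples, continuing as long as $\delta\le1/2$. Let $t_k$ be the level of the $k$-th triple and $\gamma_k$ its number from Lemma~\ref{lem:doubling}. If $\gamma_k\le1/10$, apply that lemma. Otherwise keep the two points and replace $\delta$ by $16\delta$. In both cases the level increases by at least $\log2$, and $\log\delta$ increases by at most $30\gamma_k$. Lengths are at most $3\sqrt n$ while $\delta\le1/2$. So the chain ends after at most $L$ steps, stays within $L^C\sqrt n$ of the origin, and satisfies
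\begin{equation}\label{eq:chain}
 \log\frac1{2\delta_0}\le30\sum_k\gamma_k\le g^C\sum_k\frac{1+N_k}{\sqrt{t_k}}\le g^C\Bigl(L+\sum_kN_k^2\Bigr)^{1/2}.
\end{equation}
Here $N_k=|\xi(P_k)|/|P_k|^{1/2}$ for a dyadic subsquare $P_k$ of a box near the $k$-th triple, and we used $\sum_k1/t_k\le C\log L$.

We bound $\sum_kN_k^2$ for all possible sequences $(P_k)$ at once. There are $n^{O(1)}$ choices for the first box, at most $L^C$ for each box given the previous one, and at most $e^{5h}$ for each subsquare. So there are at most $e^{ChL}$ sequences. They satisfy $|P_k|\ge e^{-6h}4^{k-j}|P_j|$ for $j<k$.

Fix such a sequence and a unit vector $(\theta_k)$, and fold $\sum_k\theta_k|P_k|^{-1/2}1_{P_k}$ into the original square. The result is bounded by $e^{-\sqrt L/4}$, and its squared $L^2$-norm is at most
\[ C\sum_{j,k}|\theta_j\theta_k|\min\bigl(1,e^{3h}2^{-|j-k|}\bigr)\le Ch. \]
By Bernstein's inequality its $\xi$-integral exceeds $Ah\sqrt L$ with probability at most $e^{-cA^2hL}$. Take a large constant $A$ and a union bound over the sequences and a $\frac12$-net of the unit sphere. Outside an event of probability $n^{-2}$ we get $\sum_kN_k^2\le Ch^2L$ for every sequence.

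Now \eqref{eq:chain} gives $\log D\le g^C\sqrt L$. The diameter of a cell is at most twice the largest such $D$, and undoing the dilation proves the claim.
\end{proof}

\section{The lower bound}\label{sec:lower}

Define the smallest slack at length $\ell$ by
\[ \delta(\ell)=1-\sup\Bigl\{\frac{f(y)-f(x)}{|y-x|}:|y-x|\ge\ell\Bigr\}. \]
This is nondecreasing in $\ell$. By subdivision and periodicity the supremum is attained at a distance in $[\ell,2\ell]$. Let $\Lambda$ be a multiple of $\log2$ closest to $g^{C_4}$, for a large constant $C_4$, and let $\sigma=\Lambda^{-6}L^{-1/2}$. In the next proof, constants $C$ do not depend on $C_4$.

\begin{lemma}\label{lem:gain}
Outside an event of probability $n^{-2}$, we have $\delta(\ell e^{-5\Lambda})\le(1-\sigma)\delta(\ell)$ for all $\ell\in[n^{1/4},n^{1/2}]$ with $\delta(\ell)\ge e^{-\sqrt L}$.
\end{lemma}

\begin{proof}
If the claim fails, $f$ is almost linear in one direction over $\Lambda$ consecutive scales. We show that it then gains nothing from these scales, which contradicts its optimality.

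\emph{Step 1: A flat box.} Suppose the inequality fails for some $\ell$. Take an extremal pair starting in a fixed period of $f$. Round its coordinates and $\delta(\ell)$ to multiples of $1/n$, so that only $n^{O(1)}$ cases occur. In the corresponding frame, after a translation, the pair is $0$ and $(D,0)$, where $\log D\asymp L$. With $\varrho=2De^{-5\Lambda}$ we have
\begin{equation}\label{eq:cones}
 u(D,0)-u(0)\ge-\sigma D,\qquad u(x+z)-u(x)\le2\sigma z_1+\frac{z_2^2}{2z_1}\quad\text{for all $x$ and $z_1\ge\varrho$}.
\end{equation}
In particular $\partial^\varrho u(x):=(u(x+(\varrho,0))-u(x))/\varrho\le2\sigma$.

Put $\eps=g^{C_1+3}/\sqrt L$, $R_1=De^{-\Lambda}$ and $R=\eps^2R_1=e^t$. Consider the points $x$ spaced $R$ apart on the middle third of the segment, and the boxes $B$ of side $R$ centered at them. By \eqref{eq:cones}, $|u-u(0)|\le C\sigma D$ on the strip $[D/4,3D/4]\times[-R,R]$. Also $s\mapsto2\sigma s-u(s,0)$ increases along steps of length at least $\varrho$, by at most $3\sigma D$ in total. By Markov's inequality, nine tenths of the points $x$ therefore satisfy both
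\begin{equation}\label{eq:slack}
 \int_B|\partial^\varrho u|\le C\sigma|B|
\end{equation}
and $u(x+(r,0))-u(x-(r,0))\ge-C\sigma r$, where $r$ is a multiple of $R$ closest to $gR_1$. For these $x$, \eqref{eq:cones} shows that $u$ has oscillation $O(R_1/g)$ on the disc of radius $4R_1$ about $x$.

For each $x$ let $B_0$ be a dyadic subsquare of $B$ of side $R/8$ with a corner at $x$. Split $B_0$ into $e^{2\Lambda}$ equal squares by bisections, in the following order. First cut horizontally until the rectangles have aspect ratio about $\Lambda^6$. Then alternate the cuts until the final height is reached, and then cut vertically. Call $x$ \emph{typical} if
\begin{enumerate}[label=\roman*)]
\item $N_{2h}\le g^2$ for $B$ and for a fixed collection of $L^C$ boxes that serves in the definition of regularity on the disc of radius $4R_1$ about $x$;
\item $|\xi(P)|/|P|^{1/2}$ is at most $g$ for the rectangles $P$ of the first phase, and at most $\Lambda$ for all later ones;
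\item the numbers $N_h(Q)^2$ of the final squares $Q$ have maximum at most $\Lambda^2$ and mean at most $g^3$.
\end{enumerate}
By Bernstein's inequality, and by Markov's inequality with $\EE N_h(Q)^2\le Ch$, each $x$ is typical with probability $1-o(1)$. There are more than $e^\Lambda$ points, and their dependency graph has degree $O(L)$, mirror images included. Apply Hoeffding's inequality to the color classes of this graph. Outside an event of probability $e^{-L^2}$, at least half of the points are typical in each of the $n^{O(1)}$ cases. We may also assume that all boxes involved are good.

Fix a typical $x$ among the nine tenths above. Lemma~\ref{lem:flat}\,a) gives an affine $a$, of slope $q$ with $|q|\le c_0/2$, such that $|u-a|\le C\eps R$ on $B$. By \eqref{eq:slack} we have $q_1=O(\eps)$, so we may assume $q_1=0$.

\emph{Step 2: The contradiction.} Let $\Omega$ be the disc of radius $R/4$ about $x$. Choose $\phi$ equal to $a-2C\eps R$ within distance $R/5$ of $x$ and to $a+2C\eps R$ outside $\Omega$, with $|D^2\phi|=O(\eps/R)$. Construct $v$, $v'$ and $\zeta=v'-\phi$ as in the proof of Theorem~\ref{thm:comparison}, so that \eqref{eq:low} holds. For $J=-\nabla U(t,\nabla\phi)$ we have
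\begin{equation}\label{eq:Jterm}
 \Bigl|\int J\cdot\nabla\zeta\Bigr|=\sqrt t\,\Bigl|\int\zeta\,\mcl\phi\Bigr|\le C\sqrt t\,\eps^2|B|\le\frac{g^C}{\sqrt t}|B|.
\end{equation}

On a $cR$-neighborhood of $B_0$ we have $v=u$, and hence $\partial^\varrho v'\le2\sigma$ by the definition of $v'$. Integrate the nonnegative function $2\sigma-\partial^\varrho v'$ against a smooth cutoff for $B_0$. By \eqref{eq:slack} and $\int(v'-v)\le CR|B|/M$, this gives
\begin{equation}\label{eq:slack2}
 \int_{B_0}|\partial^\varrho\zeta|=\int_{B_0}|\partial^\varrho v'|\le C\sigma|B|.
\end{equation}

Now redo \eqref{eq:split}, using inside $B_0$ the bisections of Step~1. By \eqref{eq:bisect} and ii), the field $G'$ produced by these $O(\Lambda)$ rounds satisfies
\[ |G_2'|\le Cg+C\Lambda^2\Lambda^{-3}\le Cg,\qquad|G_1'|\le C\Lambda^5. \]
The final squares are larger than $\varrho$ by a factor of at least $e^{\Lambda}$, and $|\nabla\zeta|\le CM$. So in $\int G_1'\partial_1\zeta$ we may replace $\partial_1$ by $\partial^\varrho$, at a negligible cost per unit area. By \eqref{eq:slack2} this integral is then at most $|B|/\sqrt L$.

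All remaining fields in \eqref{eq:split} are bounded by $g^C$, and we treat them by Theorem~\ref{thm:local}\,b) as before, using iii). The squares in $B_0$ now have side less than $e^{t-\Lambda}$. Instead of \eqref{eq:up} we therefore obtain
\[ \int\zeta\,d\xi+\int J\cdot\nabla\zeta\le\int_{B\setminus B_0}U(t,\nabla\phi)+U(t-\Lambda,q)|B_0|+\frac{g^C}{\sqrt t}|B|. \]
Together with \eqref{eq:low} and \eqref{eq:Jterm} this gives $U(t,q)-U(t-\Lambda,q)\le g^C/\sqrt t$. The left-hand side is at least $c\Lambda/\sqrt t$, which is a contradiction if $C_4$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,b)]
Fix $\alpha'\in(\max(\alpha,\frac12),1)$. Starting at $\ell=\sqrt n$, we can apply Lemma~\ref{lem:gain} about $(1-\alpha')L/(10\Lambda)$ times before $\ell$ reaches $n^{\alpha'/2}$, unless $\delta(\ell)$ drops below $e^{-\sqrt L}$ earlier. In either case, for large $n$ there is a taut triple with length $\ell\in[n^{\alpha'/2},2n^{\alpha'/2}]$ and
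\[ \delta=\exp(-\sqrt L/\Lambda^8). \]

Work in the original coordinates. Let $e$ be the direction of the triple, and let $P$ be the rectangle of width $\ell\sqrt\delta$ around the middle half of its segment. The Lipschitz bounds from the two endpoints show that $f(z)-e\cdot z$ has oscillation $O(\delta\ell)$ on $P$. So the mean of $1-e\cdot\nabla f$ over $P$ is $O(\delta)$. Almost everywhere $\nabla f(z)$ is the unit vector pointing from $z$ to $Tz$. Hence on three quarters of $P$ this vector makes an angle of at most $C\sqrt\delta$ with $e$.

Among these points, those with $|Tz-z|\le c\delta^{-1/4}$ lie in sectors of area $O(c^2)$ whose tips are sample points in $2P$. By \eqref{eq:disc} there are $O(|P|)$ such tips, so for small $c$ the sectors cover at most a quarter of $P$. Thus $|Tz-z|>c\delta^{-1/4}$ on half of $P$.

Cells have unit area and contain their nuclei, and $P$ is folded into the square with multiplicity at most four. Therefore at least $|P|/8=\ell^2\sqrt\delta/16\ge n^\alpha$ cells have diameter at least $c\delta^{-1/4}$. Undoing the dilation completes the proof.
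\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

We have determined the logarithm of the rescaled largest diameter in the optimal partition for $p=1$, up to powers of $\log\log n$. For goodness-of-fit partitions this means that a cell of length $n^{-1/2+\eta}$, for any fixed $\eta>0$, is asymptotically incompatible with a uniform null hypothesis. A cell of length $n^{-1/2}(\log n)^A$ is compatible with it for every $A$, and so is a large group of such cells. These statements are asymptotic, and our constants are far too large to calibrate a test at practical sample sizes.

The following questions remain open.
\begin{itemize}
\item We have not identified the power of $\log\log n$. If the polylogarithmic losses are ignored, the Cauchy--Schwarz step in \eqref{eq:chain} suggests an exponent of order $\sqrt{\log n\,\log\log n}$.
\item We expect the same behavior for the longest edge in the optimal matching of two samples. The proof of Lemma~\ref{lem:trunc} uses that the negative part of $\xi$ has no atoms, so it would have to be changed.
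\item We have treated the uniform density on a square, where the boundary can be removed by reflection. Curved boundaries and variable densities require a comparison principle adapted to them.
\end{itemize}

\section*{Appendix: The radial profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For a radial function, $\det D^2\omega=(2\pi\omega)^{-2}$ reads $\omega'\omega''=r(2\pi\omega)^{-2}$. With $\omega(r)=F(r^2)$ it is solved by
\[ F'(s)=-\frac1{4\pi}\Bigl(\int_0^1F(\theta s)^{-2}\,d\theta\Bigr)^{1/2},\qquad F(0)=1. \]
Picard iteration gives a smooth solution near zero, which continues as long as it is positive. The function $\omega$ is decreasing and strictly concave, so it reaches zero at a finite radius $r_0$. The equation is invariant under $\omega\mapsto\omega(r_0\,\cdot)/r_0$, so we may assume $r_0=1$. The equation for $W$ follows by the chain rule.

Regard $v=-\omega'$ as a function of $\omega$. Then $d(v^3)/d\omega=-3r(2\pi\omega)^{-2}$, and so $v^3\asymp1/\omega$ near $r=1$. It follows that $\omega\asymp(1-r)^{3/4}$ and $v\asymp(1-r)^{-1/4}$. Differentiating the equation repeatedly gives $|\omega^{(k)}(r)|\le C_k(1-r)^{3/4-k}$.

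For $|q|\le1/2$ we have $|\bar q|^2\le1-\delta/2$. If $\delta\ge1/4$, then $\bar q$ stays in a fixed compact subset of the open disc and the bounds are immediate. If $\delta<1/4$, then $\lambda(q)=(1-|\bar q|)/\delta$ lies in $[c,C]$ and has bounded derivatives of each order. Hence $W(q)=\delta^{-3/4}\omega(1-\delta\lambda(q))$ is bounded below and has bounded derivatives. Finally, $-D^2W$ is positive definite and bounded, and its determinant is bounded below, so $-D^2W\ge cI$.
\end{proof}

\end{document}
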